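# On the Cost of a Low-Rank Residual in Krylov Methods for Stein Equations with Symmetric Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared Smith method can be restarted cheaply because its residual keeps the rank $p$ of the right-hand side. We determine the cost of this property for Stein equations with symmetric coefficients of norm at most $1-\gamma$, where $0<\gamma\le1/2$. Suppose that the residual must have norm at most $\varepsilon$ and lie within $\tau\le\varepsilon$ of a matrix of rank $p+s$, where $0\le s\le p$ and $p\varepsilon$ is below an absolute constant. The worst-case degree of the block Krylov spaces needed is then, up to absolute constants,

$$\min\Big\{\frac{\log(1/\varepsilon)}{\gamma},\ \sqrt{\frac{\log(1/\varepsilon)\log(1/\tau)}{\gamma}},\ \frac ps\,\frac{\log(1/\varepsilon)}{\sqrt\gamma}\Big\}.$$

The lower bound covers every approximation from these spaces, however it is computed. In exact arithmetic, the third term is attained by a Smith iteration with $s$ extra columns. We also show that iterations of this form with fixed parameters pay for acceleration with sensitivity to perturbations.

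**Key words.** Stein equation; squared Smith iteration; restarting; residual rank; block Krylov space; lower bound.

## 1 Introduction

Consider the Stein equation

$$X-AXB^T=EF^T,\tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ are discrete-stable and $E,F\in\mathbb R^{n\times p}$ with $p\ll n$. Smith's method [16] approximates $X$ by $\sum_{j<m}A^jEF^T(B^j)^T$. The residual of this sum is $A^mEF^T(B^m)^T$, which has rank at most $p$.

Benner, El Khoury and Sadkane [2], extending [14], use this fact to restart a low-rank squared Smith method. When the block Arnoldi bases become too large, a truncated SVD of the residual serves as the new right-hand side. Convergence is slow when the spectral radii approach one, and in their experiments halving the Krylov dimension nearly doubles the number of restarts. Their remedy is an ADI preconditioner, which requires linear solves.

Galerkin projection [15] uses the same Krylov spaces and is typically much faster for symmetric coefficients. Its residual, however, can have rank $2p$, so the block size may double at every restart. Kressner, Lund, Massei and Palitta [9] control this growth for Sylvester equations by compression. Other inverse-free methods with limited storage are given in [1, 4], and [10] bounds the ranks of conjugate gradient residuals from above. The closest structural result is due to Bertram and Faßbender [3], who characterize ADI iterates in rational Krylov spaces by their rank-$p$ residuals. Lower bounds such as [5] concern linear systems and involve no rank constraint. We know of no earlier lower bound on convergence that depends on the rank allowed in the residual.

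The purpose of this paper is to determine how much faster than Smith's method one can be while retaining a residual suitable for restarting. There are two resources: keeping $s$ additional columns, and discarding a part of norm $\tau$. For symmetric coefficients and the parameter range in the abstract, Theorem 1 gives the value of both, up to absolute constants.

- With neither resource, Smith's method is exactly optimal in the worst case.
- Each additional column provides a share of order $1/p$ of the Chebyshev rate $\sqrt\gamma$.
- A small tolerance $\tau$ lets a cycle of degree $m$ replace about $m^2/\log(1/\tau)$ Smith steps.
- Combining the two resources gains only a constant factor over the better one.

Section 2 expresses residuals through matrix polynomials and treats rank $p$. Section 3 proves the lower bound and Section 4 gives matching constructions. These are combined in Section 5. Sensitivity is studied in Section 6, and Section 7 concludes.

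## 2 Krylov approximations and their residuals

Throughout, $1/2\le\rho<1$ and $\gamma=1-\rho$. We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$th largest singular value (zero if $j$ exceeds the order), and $T_k$ for the Chebyshev polynomial of degree $k$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We put $L_\varepsilon=\log(1/\varepsilon)$ and $L_\tau=\log(1/\tau)$, with $L_0=\infty$.

Let $\mathcal P(\rho,p)$ be the class of equations (1), of any order, with $A,B$ symmetric, $\|A\|,\|B\|\le\rho$ and $\|E\|,\|F\|\le1$. A *Krylov approximation of degree* $m\ge1$ is a matrix

$$\widetilde X=\sum_{i,j=0}^{m-1}A^iE\,Y_{ij}F^T(B^j)^T,\qquad Y_{ij}\in\mathbb R^{p\times p}.$$

Equivalently, its columns lie in $\operatorname{range}(E,\dots,A^{m-1}E)$ and its rows lie in $\operatorname{range}(F,\dots,B^{m-1}F)$. The $Y_{ij}$ may depend on the data in any way. The residual is

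$$\Gamma=EF^T+A\widetilde XB^T-\widetilde X=\sum_{i,j=0}^mA^iE\,R_{ij}F^T(B^j)^T,$$

where

$$R(x,y)=\sum R_{ij}x^iy^j=I-(1-xy)\sum Y_{ij}x^iy^j.$$

In particular,

$$R(z,1/z)=I\qquad(z\ne0).\tag{2}$$

We seek approximations with

$$\|\Gamma\|\le\varepsilon,\qquad\sigma_{p+s+1}(\Gamma)\le\tau.\tag{3}$$

The lower bounds use the following members of $\mathcal P(\rho,p)$. Given distinct nodes $x_0,\dots,x_m\in[-\rho,\rho]$ and positive weights $w_k$ with sum one, let

$$A=B=\operatorname{diag}(x_0,\dots,x_m)\otimes I_p,\qquad E=F=(\sqrt{w_0},\dots,\sqrt{w_m})^T\otimes I_p.\tag{4}$$

The $(k,l)$ block of $\Gamma$ is then $\sqrt{w_kw_l}\,R(x_k,x_l)$. If $\ell_k$ are the Lagrange polynomials of the nodes, interpolation gives, for all complex $x,y$,

$$R(x,y)=W(x)\,\Gamma\,W(y)^T,\qquad W(z)=\Big(\frac{\ell_0(z)}{\sqrt{w_0}},\dots,\frac{\ell_m(z)}{\sqrt{w_m}}\Big)\otimes I_p.\tag{5}$$

Put $\|q\|_w^2=\sum w_k|q(x_k)|^2$. By the Cauchy–Schwarz inequality, $\|W(z)\|$ is the maximum of $|q(z)|$ over complex polynomials of degree at most $m$ with $\|q\|_w\le1$.

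Our first observation is a polynomial counterpart of the uniqueness result in [3].

**Proposition 1.** *Take $x_0=\rho$ in (4). Every Krylov approximation of degree $m$ with $\operatorname{rank}\Gamma\le p$ satisfies $\|\Gamma\|\ge w_0\rho^{2m}$.*

*Proof.* By (5), $R(x,y)=\Phi(x)\Psi(y)^T$ with $p\times p$ polynomials $\Phi,\Psi$ of degree at most $m$. By (2), $\det\Phi(z)\det\Psi(1/z)=1$. Neither determinant has a nonzero root, so $\det R(x,y)=(xy)^d$ for some $d\le pm$. Hence

$$\|\Gamma\|\ge w_0\|R(\rho,\rho)\|\ge w_0\rho^{2d/p}\ge w_0\rho^{2m}.\qquad\square$$

Since $w_0$ can be arbitrarily close to one, Smith's bound $\rho^{2m}$ is optimal when $s=\tau=0$.

## 3 Lower bounds

When $s>0$ or $\tau>0$, the determinant of $R$ may have nonzero roots. We show that fast convergence requires many roots near $1$, and that (3) limits their number.

### 3.1 Choice of the equation

Let $\nu$ be the uniform probability measure on $[\rho-\gamma,\rho]$.

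**Proposition 2.** *For every $m\ge1$, the nodes and weights in (4) can be chosen so that*

$$\int|q|^2d\nu\le2\|q\|_w^2\quad(\deg q\le m),\qquad\|W(z)\|\le2e^{6m\sqrt{|z-\rho|}}\quad(z\in\mathbb C).\tag{6}$$

*Proof.* Let $a=1-1/(2m)$, and let $\nu'$ be the image under $\theta\mapsto\rho\cos\theta$ of the Poisson measure

$$\frac{1-a^2}{|e^{i\theta}-a|^2}\,\frac{d\theta}{2\pi}.$$

Take the Gauss rule with $m+1$ nodes for $(\nu+\nu')/2$. It is exact for $|q|^2$, so

$$\int|q|^2d\nu+\int|q|^2d\nu'=2\|q\|_w^2.$$

This proves the first inequality.

For the second, write $z=\rho(\zeta+1/\zeta)/2$ with $0<|\zeta|\le1$. Then $h(\zeta)=\zeta^mq(z)$ is a polynomial of degree at most $2m$, whose squared norm for the Poisson measure is $\int|q|^2d\nu'$. The orthonormal polynomials of that measure are $1$ and $\zeta^{k-1}(\zeta-a)/\sqrt{1-a^2}$, $k\ge1$. Since $1-a^2\ge1/(2m)$ and $2m|\zeta-a|\le1+2m|1-\zeta|$, we obtain

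$$|h(\zeta)|^2\le\big(1+4m^2|\zeta-a|^2\big)\,2\|q\|_w^2\le4e^{4m|1-\zeta|}\|q\|_w^2.$$

Put

$$\xi=\frac{|1-\zeta|}{|\zeta|^{1/2}}=\sqrt{2|z-\rho|/\rho}\le2\sqrt{|z-\rho|}.$$

Then $|1-\zeta|\le\xi$ and $\log(1/|\zeta|)\le|\zeta|^{-1/2}-|\zeta|^{1/2}\le\xi$. Thus $|q(z)|\le2e^{3m\xi}\|q\|_w$. $\square$

### 3.2 Estimation of the residual

We use the following consequence of Jensen's formula. If $\psi$ is analytic on $|z-z_0|\le et$ and $\psi(z_0)=1$, then its number of zeros in $|z-z_0|\le t$ is at most the maximum of $\log|\psi|$ on the larger disk. Zeros are counted with multiplicity.

**Proposition 3.** *Consider the equation of Proposition 2. If a Krylov approximation of degree $m$ satisfies (3) with $0\le s\le p$, $0<\varepsilon\le1/4$ and $0\le\tau\le e^{-7}$, then*

$$L_\varepsilon\le C\Big(1+m\gamma+\frac{m^2\gamma}{L_\tau}+\frac sp\,m\sqrt\gamma\Big).\tag{7}$$

*Without the second condition in (3), one still has $L_\varepsilon\le C(1+m\sqrt\gamma)$.*

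*Proof.* Let $z_0=1/\rho$ and $\phi(z)=\det R(z,\rho)$. Then $\phi(z_0)=1$ by (2), and $z_0-\rho\le3\gamma$. Let $\mathcal N(t)$ be the number of zeros of $\phi$ in $|z-z_0|\le t$.

*Step 1: a small residual requires many zeros.* The $k$th block of $\Gamma W(\rho)^T$ is $\sqrt{w_k}\,R(x_k,\rho)$. Hence (6) gives

$$\int\|R(x,\rho)\|_F^2\,d\nu(x)\le2\|\Gamma W(\rho)^T\|_F^2\le8p\varepsilon^2.$$

Since $|\det R|^{2/p}\le\|R\|_F^2/p$ and the logarithm is concave,

$$\int\log|\phi|\,d\nu\le p\log(3\varepsilon).$$

Factor $\phi(x)=\prod_j(x-z_j)/(z_0-z_j)$ and put $r_j=|z_j-z_0|$. On the support of $\nu$ we have $|x-z_0|\le4\gamma$. If $r_j\ge8\gamma$, the logarithm of the modulus of the $j$th factor is therefore at least $-8\gamma/r_j$. If $r_j<8\gamma$, its mean is at least $-\log(16e)>-4$, because $\int\log|x-z|\,d\nu(x)\ge\log(\gamma/(2e))$ for every $z$. In both cases the mean is at least $-32\min\{1,\gamma/r_j\}$. Summation gives

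$$p\log\frac1{3\varepsilon}\le32\sum_j\min\{1,\gamma/r_j\}=32\gamma\int_\gamma^\infty\frac{\mathcal N(t)}{t^2}\,dt.\tag{8}$$

*Step 2: counting zeros without the rank condition.* Let $t\ge\gamma$ and $\lambda=15m\sqrt t$. By (6), $\|W\|\le2e^\lambda$ at every point within distance $6t$ of $\rho$. This includes the disk $|z-z_0|\le et$. Since $\|W(\rho)\|\le2$, we have $\|R(z,\rho)\|\le e^\lambda$ on that disk. Jensen's formula yields

$$\mathcal N(t)\le15pm\sqrt t.\tag{9}$$

Together with (8), this proves the last assertion.

*Step 3: counting zeros with the rank condition.* Suppose that

$$\gamma\le t\le t_1:=\min\Big\{\frac16,\Big(\frac{L_\tau}{180m}\Big)^2\Big\},\qquad|z-z_0|\le et.$$

Then $|z|>1/2$ and $|1/z-\rho|=\rho|z-z_0|/|z|\le6t$. Thus $\|W\|\le2e^\lambda$ at all four points $z,1/z,z_0,\rho$. In particular, $R_1=R(z,\rho)$ and $R_2=R(z_0,1/z)$ have norm at most $e^{2\lambda}$. By (2) and (5),

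$$H:=\begin{pmatrix}I&R_1\\R_2&I\end{pmatrix}=\begin{pmatrix}W(z)\\W(z_0)\end{pmatrix}\Gamma\begin{pmatrix}W(1/z)\\W(\rho)\end{pmatrix}^T,$$

so $\sigma_{p+s+1}(H)\le8e^{2\lambda}\tau$. Block elimination gives

$$\begin{pmatrix}I&0\\-R_2&I\end{pmatrix}H\begin{pmatrix}I&-R_1\\0&I\end{pmatrix}=\begin{pmatrix}I&0\\0&I-R_2R_1\end{pmatrix}.$$

Each triangular factor has norm at most $2e^{2\lambda}$. As $6\lambda\le L_\tau/2$, the singular value of index $p+s+1$ of the right-hand side is at most

$$32e^{6\lambda}\tau\le32\sqrt\tau<1.$$

The identity block already supplies $p$ singular values equal to one. Hence $\sigma_{s+1}(I-R_2R_1)<1$, and so $\sigma_{s+1}(R_2R_1)<2$. It follows that

$$|\det(R_2R_1)|\le2^pe^{4s\lambda}.$$

This determinant equals $\phi(z)\det R(z_0,1/z)$. Both factors are analytic on the disk and equal one at $z_0$. Jensen's formula now gives

$$\mathcal N(t)\le p+60sm\sqrt t\qquad(\gamma\le t\le t_1).\tag{10}$$

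*Step 4: integration.* Use (10) for $t\le t_1$ and (9) for $t>t_1$. Whether or not $t_1\ge\gamma$, we obtain

$$\gamma\int_\gamma^\infty\frac{\mathcal N(t)}{t^2}\,dt\le p+120sm\sqrt\gamma+\frac{30pm\gamma}{\sqrt{t_1}}.$$

Since $1/\sqrt{t_1}\le\sqrt6+180m/L_\tau$, inequality (8) implies (7). $\square$

## 4 Approximations attaining the bound

The term $m\gamma$ in (7) corresponds to Smith's method. We now realize the other two terms.

### 4.1 Use of the truncation tolerance

This case follows from the approximation of monomials by Newman and Rivlin [11]. We use the probabilistic argument of [13], adjusted to preserve the value at $1$.

**Proposition 4.** *For all $N,m\ge1$, every equation in $\mathcal P(\rho,p)$ has a Krylov approximation of degree $m$ with*

$$\|\Gamma-A^NEF^T(B^N)^T\|\le4\sqrt p\;e^{-m^2/(2N)}.$$

*Proof.* If $\Sigma$ is a sum of $N$ independent uniform random signs, then $u^N=\mathbb E\,T_{|\Sigma|}(u)$. Define $q$ by replacing $T_{|\Sigma|}$ with $1$ in this expectation whenever $|\Sigma|>m$. Then $\deg q\le m$ and $q(1)=1$. Hoeffding's inequality gives $|q(u)-u^N|\le4e^{-m^2/(2N)}$ on $[-1,1]$.

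The map $\mathcal S:Z\mapsto AZB^T$ is a self-adjoint contraction for the Frobenius inner product. Put $y(u)=(1-q(u))/(1-u)$ and $\widetilde X=y(\mathcal S)(EF^T)$. The residual is $q(\mathcal S)(EF^T)$, and $\|EF^T\|_F\le\sqrt p$. $\square$

### 4.2 A Smith iteration with extra columns

The following iteration applies a Smith step to one column and then changes the factorization of the residual.

**Algorithm 1** (Smith iteration with $r=p+s$ columns)

INPUT: $A,B,E,F$ and nonsingular $\Theta_0,\dots,\Theta_d\in\mathbb R^{r\times r}$.
OUTPUT: $\widetilde X=Z^E(Z^F)^T$.

1. Set $U=(E,0)\Theta_0$, $V=(F,0)\Theta_0^{-T}$ and $Z^E=Z^F=[\,]$.
2. For $k=1,\dots,d$:
   - Append the first columns $u,v$ of $U,V$ to $Z^E,Z^F$.
   - Replace these columns of $U,V$ by $Au,Bv$.
   - Set $U:=U\Theta_k$ and $V:=V\Theta_k^{-T}$.

Adding $uv^T$ to $\widetilde X$ changes the residual by $(Au)(Bv)^T-uv^T$. Hence $\Gamma=UV^T$ after every step. The output has degree at most $d$ and costs $d$ matrix–vector products with each of $A$ and $B$.

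With $D(z)=\operatorname{diag}(z,1,\dots,1)$, define the matrix polynomials

$$M(z)=\Theta_0D(z)\Theta_1\cdots D(z)\Theta_d,\qquad\widehat M(z)=\Theta_0^{-T}D(z)\Theta_1^{-T}\cdots D(z)\Theta_d^{-T}=M(1/z)^{-T}.\tag{11}$$

In an orthonormal eigenbasis of $A$, the algorithm multiplies the row of $(E,0)$ belonging to an eigenvalue $x$ by $M(x)$. The same holds for $B$, $(F,0)$ and $\widehat M$.

Now let $s=1$ and $J=\operatorname{diag}(I_p,-1)$. We choose $J$-orthogonal parameters, that is, $\Theta_kJ\Theta_k^T=J$. Then $\widehat M=JMJ$, and on $\mathcal P(\rho,p)$ we have

$$\|\Gamma\|\le\|U\|_F\|V\|_F\le\|E\|_F\|F\|_F\max_{x\in[-\rho,\rho]}\|(I_p,0)M(x)\|^2.\tag{12}$$

Let $P$ be a real $p\times p$ polynomial and $f$ a real $p\times1$ polynomial. Call $(P,f)$ *admissible* if

$$P(z)P(1/z)^T=I+f(z)f(1/z)^T,\tag{13}$$

$P(z)$ is nonsingular for $|z|\ge1$, and $P^{-1}(I,f)$ is bounded at infinity. On the unit circle, $P^{-1}(I,f)$ then has orthonormal rows and a nonsingular first block. The maximum principle gives

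$$\|P^{-1}(I,f)\|\le1,\qquad\|P^{-1}f\|<1\qquad(1\le|z|\le\infty).\tag{14}$$

We need the matrix Fejér–Riesz theorem [6]. A Laurent polynomial $\sum_{|j|\le k}C_jz^j$ that is positive definite on the unit circle equals $Q(z)Q(z)^*$ there, for a polynomial $Q$ of degree at most $k$ that is nonsingular on $|z|\le1$. The factor is unique if $Q(0)$ is positive definite, and is therefore real when the $C_j$ are real.

The next proposition shows that the last column of $(I_p,0)M$ can be prescribed. Its induction is a form of the classical generalized Schur algorithm; see [8].

**Proposition 5.** *For every nonzero real $p\times1$ polynomial $f$, there are an admissible pair $(P,f)$ and $J$-orthogonal $\Theta_0,\dots,\Theta_d$, with $d\le\deg f$, such that $(I_p,0)M=(P,f)$.*

*Proof.* We first describe a reduction. Let $(P,f)$ be admissible, and let $K$ be the value of $P^{-1}(I,f)$ at infinity. By (13),

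$$P(0)^T=K\begin{pmatrix}I\\f(0)^T\end{pmatrix}.$$

If $\operatorname{rank}K<p$, choose an orthogonal $O$ for which the first row of $O^TK$ vanishes. Then $P(0)Oe_1=0$, so $PO=P_1\operatorname{diag}(z,1,\dots,1)$ with $P_1$ polynomial. The first row of $O^TP^{-1}(I,f)$ is rational and vanishes at infinity, so it stays bounded there after multiplication by $z$. Hence $(P_1,f)$ is admissible, and

$$(P,f)\operatorname{diag}(O,1)=(P_1,f)D(z),\qquad\deg\det P_1=\deg\det P-1.\tag{15}$$

To construct $P$, let $k=\deg f$ and factor $I+f(1/z)f(z)^T=Q(z)Q(1/z)^T$ by the Fejér–Riesz theorem. The pair $(z^kQ(1/z),f)$ is admissible. Apply (15) until $K$ has rank $p$, and call the result $(P,f)$. Some maximal minor of $P^{-1}(I,f)$ is then nonzero at infinity. These minors are $1/\det P$ and $\pm f_i/\det P$, so $d:=\deg\det P\le k$.

It remains to show, by induction on $d$, that every admissible pair with $\deg\det P=d$ has the form $(I_p,0)M$ with $d$ factors $D$. Let $\beta=(P^{-1}f)(\infty)$. By (14), $\|\beta\|<1$, so there is a $J$-orthogonal $\Theta$ with last column $(-\beta^T,1)^T/\sqrt{1-\|\beta\|^2}$. Write $(I,P^{-1}f)\Theta=(G,g)$. Then $g(\infty)=0$, and

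$$GG^*-gg^*=I-(P^{-1}f)(P^{-1}f)^*\succ0\qquad(1\le|z|\le\infty).$$

Thus $G$ is nonsingular there. Consequently $(P_2,f_2)=(P,f)\Theta=P(G,g)$ is admissible, $\deg\det P_2=d$, and $P_2^{-1}f_2$ vanishes at infinity.

If $d>0$, then $P_2^{-1}$ is singular at infinity. Reduction (15) applies to $(P_2,f_2)$, and the induction hypothesis gives the factorization. If $d=0$, then $P_2^{-1}(I,f_2)$ is a bounded polynomial and hence constant. Therefore $f_2=0$, the matrix $P_2$ is orthogonal, and $(P,f)=(I_p,0)\operatorname{diag}(P_2,1)\Theta^{-1}$. $\square$

### 4.3 Choice of the extra columns

A single vector $f$ must make all $p$ singular values of $P$ small on $[-\rho,\rho]$. We build it from two scalar functions.

**Proposition 6.** *For $0<\eta\le1/3$ there are a finite Blaschke product $b$ and a polynomial $q$, both with real coefficients, such that $q$ and $qb$ are polynomials of degree at most $C\gamma^{-1/2}\log(1/\eta)$, and*

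$$|b|\le\eta\ \text{ and }\ |q|\le1\ \text{ on }[-\rho,\rho],\qquad|q|\ge1\ \text{ on }|z|=1.$$

*Proof.* For $1\le j\le\lceil\log_2(1/\gamma)\rceil$, let $a_j=1-2^{-j}$ and $k_j=\lceil\pi2^{j/2}\rceil$. Define

$$b_j(x)=\frac{x^2-a_j}{1-a_jx^2},\qquad q_j(x)=\frac{1-a_jx^2}{1-a_j}\Big(\frac{T_{k_j}'(x)}{k_j^2}\Big)^2.$$

For $x\in[-\rho,\rho]$, some $j$ satisfies $2^{-j}\le1-x^2\le2^{1-j}$. For that $j$ we have $|x^2-a_j|\le(1-x^2)/2$, so $|b_j(x)|\le1/2$. The other $b_j(x)$ have modulus at most one.

A polynomial whose zeros are real and symmetric about the origin attains its least modulus on the unit circle at $z=1$. Hence $|q_j|\ge q_j(1)=1$ there.

For $x=\cos\theta$ and $k=k_j$, we have

$$|q_j(x)|\le\Big(\frac1{\sin^2\theta}+2^j\Big)\frac{\sin^2k\theta}{k^2},\qquad\frac{k^2}{\sin^2k\theta}=\sum_{l=0}^{k-1}\frac1{\sin^2(\theta+l\pi/k)}.$$

Two of the angles in the sum lie within $\pi/k$ of a multiple of $\pi$. Some term with $l\ne0$ is therefore at least $k^2/\pi^2\ge2^j$. This proves $|q_j|\le1$ on $[-1,1]$, by continuity at the points where $\sin k\theta=0$.

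Take $b=(\prod b_j)^\kappa$ and $q=(\prod q_j)^\kappa$ with $\kappa=\lceil\log_2(1/\eta)\rceil$. The degree bound follows from $\sum k_j\le C\gamma^{-1/2}$. $\square$

**Proposition 7.** *Let $1\le s\le p$ and $0<\varepsilon\le1/2$. The parameters of Algorithm 1 can be chosen, depending only on $\rho,p,s,\varepsilon$, so that in exact arithmetic $\|\Gamma\|\le\varepsilon$ and $\operatorname{rank}\Gamma\le p+s$ throughout $\mathcal P(\rho,p)$. The degree $m$ and the number of steps $d$ satisfy*

$$m\le C\,\frac ps\,\frac{\log(p/\varepsilon)}{\sqrt\gamma},\qquad d\le Cp\,\frac{\log(p/\varepsilon)}{\sqrt\gamma}.$$

*Proof.* First let $s=1$, and take $b,q$ from Proposition 6 for a given $\eta\le1/3$. Let $k$ be the least integer with $T_k(1/\rho)\ge\eta^{-p-1}$, and define

$$f_i(x)=\eta\,T_k(x/\rho)\,q(x)^{p-1}\big(\eta b(x)\big)^{p-i},\qquad i=1,\dots,p.$$

These are polynomials. Since $T_k(1/\rho)\ge e^{k\sqrt\gamma}/2$,

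$$\deg f\le Cp\gamma^{-1/2}\log(1/\eta).\tag{16}$$

On $[-\rho,\rho]$ we have $|f_i|\le\eta^{1+2(p-i)}$, so $\|f\|\le2\eta$. On the unit circle, $|T_k(z/\rho)|\ge T_k(1/\rho)$, $|b|=1$ and $b(1/z)=1/b(z)$. Hence

$$|f_1(1/z)|\ge1/\eta,\qquad f_i(1/z)=f_1(1/z)\big(b(z)/\eta\big)^{i-1}\qquad(|z|=1).\tag{17}$$

Take $P$ from Proposition 5. For a unit vector $v$, the row $y(z)=v^*P(1/z)^{-1}$ is analytic on the closed unit disk. By (14), $\|y\|\le1$ and $|y(z)f(1/z)|\le1$. Polynomial division in an auxiliary variable $\zeta$ gives

$$\sum_{i=1}^py_i(z)\zeta^{i-1}=\alpha(z)+\big(b(z)-\eta\zeta\big)h(z,\zeta),\qquad\alpha=\sum_{i=1}^py_i\,(b/\eta)^{i-1}.\tag{18}$$

The function $\alpha$ and the coefficients of $h$ are polynomials in $b$ and the $y_i$, so they are analytic on the disk. Let $\|h\|$ be the Euclidean norm of the coefficient vector of $h$. Multiplication by $\zeta$ preserves this norm.

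On $|z|=1$, (17) gives $|\alpha|\le\eta$. Then (18) gives $(1-\eta)\|h\|\le1+\eta$, so $\|h\|\le2$. By the maximum principle, both bounds hold inside the disk. For $x\in[-\rho,\rho]$ we have $|b(x)|\le\eta$, and (18) yields

$$\|y(x)\|\le\eta+2\eta\cdot2=5\eta.$$

Since $v$ was arbitrary, $\|P(1/x)^{-1}\|\le5\eta$. By (13),

$$P(x)^T=P(1/x)^{-1}+\big(P(1/x)^{-1}f(1/x)\big)f(x)^T.$$

Thus $\|P(x)\|\le7\eta$ on $[-\rho,\rho]$, including $x=0$ by continuity. From (12),

$$\|\Gamma\|\le53\eta^2\|E\|_F\|F\|_F.$$

For general $s$, split the columns of $E$ and $F$ into $s$ corresponding groups, of sizes $p_j\le\lceil p/s\rceil$. Apply the construction to each group in turn, with its own extra column. After column permutations, this is an instance of Algorithm 1.

The residuals add, so their sum has rank at most $p+s$ and norm at most $53\eta^2\sum p_j=53p\eta^2$. The numbers of steps also add, whereas the degree is at most the largest degree of a group. Choose $\eta^2=\varepsilon/(53p)$ and apply (16) to each group. $\square$

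**Remark 4.1.** The bound on $d$ does not depend on $s$. One extra column already replaces the factor $1/\gamma$ in Smith's count of matrix–vector products by $1/\sqrt\gamma$. Further columns reduce the degree, and hence the number of products that must be performed in sequence.

## 5 Consequences for restarting

Let $m_*$ be the least $m$ such that every equation in $\mathcal P(\rho,p)$ has a Krylov approximation of degree $m$ satisfying (3). Propositions 3, 4 and 7 give the main result.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. If $1/2\le\rho<1$, $0\le s\le p$, $0<\varepsilon\le\varepsilon_0/p$ and $0\le\tau\le\varepsilon$, then*

$$c\,\mu\le m_*\le C\mu,\qquad\mu=\min\Big\{\frac{L_\varepsilon}{\gamma},\ \sqrt{\frac{L_\varepsilon L_\tau}{\gamma}},\ \frac ps\,\frac{L_\varepsilon}{\sqrt\gamma}\Big\}.$$

*The second term is omitted if $\tau=0$, and the third if $s=0$. The lower bound needs only $\varepsilon\le\varepsilon_0$.*

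*Proof.* Apply (7) with $m=m_*$. For small $\varepsilon_0$, its constant term is at most $L_\varepsilon/2$. One of the other three terms is then at least a constant multiple of $L_\varepsilon$, which gives $m_*\ge c\mu$.

For the upper bound, Smith's method with $m=\lceil L_\varepsilon/(2\gamma)\rceil$ gives the first term. For the second, use Proposition 4 with

$$N=\Big\lceil\frac{\log(2/\varepsilon)}{2\gamma}\Big\rceil,\qquad m=\Big\lceil\sqrt{2N\log(8\sqrt p/\tau)}\Big\rceil.$$

The residual is within $\tau/2$ of a matrix of rank at most $p$ and norm at most $\varepsilon/2$, so (3) holds. Proposition 7 gives the third term. In the last two cases we use $\log p\le L_\varepsilon\le L_\tau$. $\square$

By the last assertion of Proposition 3, allowing $s>p$ brings no further improvement in order.

**Remark 5.1.** The lower bound also applies to a sequence of restart cycles. Their accumulated approximation is a Krylov approximation whose degree is the sum of the cycle lengths. Suppose that each restart keeps at most $p+s$ singular triplets, and that the norms of the parts discarded so far sum to at most $\tau$. The true residual is the retained part plus all discarded parts, so $\sigma_{p+s+1}(\Gamma)\le\tau$ at that restart.

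**Remark 5.2.** Without truncation or ADI, a cycle of degree $m$ in [2] performs $m$ Smith steps. This agrees with the inverse proportionality between restart count and Krylov dimension observed there. By Proposition 4, for symmetric coefficients the same spaces can perform

$$\Big\lfloor\frac{m^2}{2\log(4\sqrt p/\tau)}\Big\rfloor$$

Smith steps up to a residual perturbation $\tau$, and still permit a restart with $p$ columns. Inequality (7) with $s=0$ shows the limit of such improvements. The logarithm of the reduction that one cycle can guarantee is at most $C(1+m\gamma+m^2\gamma/L_\tau)$.

## 6 Sensitivity of the accelerated iteration

Algorithm 1 establishes the existence of the required approximations, but it should not be read as a floating-point method. A perturbation of its starting blocks $(E,0)$ and $(F,0)$ is propagated by the matrices in (11). Put

$$S=\max_{x\in[-\rho,\rho]}\max\{1,\|M(x)\|,\|\widehat M(x)\|\},\qquad\omega=\log(2/\gamma).$$

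The next bound holds for every choice of the $\Theta_k$.

**Proposition 8.** *Suppose that Algorithm 1, with $r$ columns, $d\ge1$ steps and fixed parameters, achieves $\|\Gamma\|\le\varepsilon<1$ throughout $\mathcal P(\rho,p)$. Then*

$$d\,\log\frac S\varepsilon\ge\frac{c\,L_\varepsilon^2}{r\gamma\,\omega}.$$

*Proof.* The polynomial $\phi(z)=e_1^TM(z)\widehat M(\rho)^Te_1$ has degree at most $d$, and $\phi(1/\rho)=1$. Taking $A=xI_p$, $B=\rho I_p$ and $E=F=I_p$ shows that $|\phi|\le\varepsilon$ on $[-\rho,\rho]$.

Note that $\det M(z)$ is a constant multiple of $z^d$. For $x\ge1/\rho$, the identity $M(x)=\widehat M(1/x)^{-T}$ therefore gives

$$\|M(x)\|\le S^{r-1}|\det M(x)|=S^{r-1}(x/\rho)^d|\det M(\rho)|\le S^{2r-1}(x/\rho)^d.$$

Set

$$u(t)=\log|\phi(\rho+\rho t)/\varepsilon|,\qquad\Lambda=\log(S^{2r}/\varepsilon),\qquad\delta=\rho^{-2}-1\in[2\gamma,6\gamma].$$

Then $u(\delta)=L_\varepsilon$ and $u\le0$ on $[-2,0]$. For $t\ge\delta$ we have $u(t)\le\Lambda+d\log(1+t)$. For $t\le-2$, the extremal property of $T_d$ gives $u(t)\le d\log(2|t|)$.

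Let $h\ge2\delta$. The logarithm of the modulus of a polynomial is bounded by its Poisson integral in the domain $\mathbb C\setminus((-\infty,0]\cup[h,\infty))$; see [7, 12]. Harmonic measure at $\delta$ is a Möbius image of the arcsine law. With both sides of the slits combined, its density is

$$\frac{\sqrt{\delta(h-\delta)}}{\pi|t-\delta|\sqrt{t(t-h)}}\le\frac{\sqrt{\delta h}}{|t|\sqrt{t(t-h)}}.$$

We have

$$\int_h^\infty\frac{dt}{t\sqrt{t(t-h)}}=\frac2h,\qquad\int_h^\infty\frac{\log(1+t)\,dt}{t\sqrt{t(t-h)}}\le C\omega,\qquad\int_{-\infty}^{-2}\frac{\log(2|t|)}{t^2}\,dt\le C.$$

For the middle estimate, split the integral at $2h$ and use $h\ge4\gamma$. Hence

$$L_\varepsilon\le2\Lambda\sqrt{\delta/h}+Cd\omega\sqrt{\delta h}.$$

If $\Lambda\ge2\delta d\omega$, choose $h=\Lambda/(d\omega)$ to obtain $L_\varepsilon^2\le C\delta d\omega\Lambda$. Otherwise the same inequality follows from $L_\varepsilon\le\Lambda<2\delta d\omega$. Finally, $\Lambda\le2r\log(S/\varepsilon)$. $\square$

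For fixed $p,r,\varepsilon$ and $\gamma\to0$, any such iteration with $O(\gamma^{-1/2})$ steps thus has $\log S$ at least of order $\gamma^{-1/2}/\log(1/\gamma)$. If $S$ stays bounded, the number of steps is at least of order $\gamma^{-1}/\log(1/\gamma)$, within a logarithm of Smith's count.

## 7 Conclusions

For symmetric coefficients, we have determined the order of the Krylov degree needed to obtain a small residual of prescribed numerical rank. The worst-case rate of the unpreconditioned method in [2] is forced by its rank-$p$ residual. Extra columns and a truncation tolerance each permit acceleration, and Theorem 1 gives the full extent of both.

The lower bounds hold for any class containing $\mathcal P(\rho,p)$, whereas the constructions use symmetry. Methods with exact shifted solves are not covered. Two questions remain open: the optimal total degree when $\tau>0$ and every cycle has a prescribed short length, and whether parameters chosen during the iteration can avoid the sensitivity in Proposition 8.
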